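# The Limits of Learning to Stabilize when Forces are Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning to stabilize the system $x_{t+1}=f(x_t)+u_t+w_t$ along a single trajectory, where $f:\mathbb R^d\to\mathbb R^d$ is unknown and $L$-Lipschitz. For scalar states and deterministic learners, Xie and Guo showed that this is possible exactly when $L<3/2+\sqrt2$. We determine the high-dimensional limit of this threshold for **arbitrary randomized learners**, under expected quadratic cost. If $f$ is a gradient field, as every scalar map is, the threshold tends to **exactly $3/2$**, and above it the best achievable growth rate of the state tends to $L-1/2$. Without this structure, the threshold tends to $1$ and the rate to $L$. A linear controller with momentum attains the limit for gradient fields. Our lower bounds hold at every horizon in a fixed, sufficiently large dimension. As a consequence, $3/\beta$ is the supremum of the step sizes that any form of momentum can make stable on $\beta$-smooth convex objectives in all dimensions.

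## 1 Introduction

An agent that learns to control a system without resets must collect its data from the trajectory it is trying to contain. A prediction error moves the state to an unfamiliar region, where the next prediction is worse. Guarantees for online nonlinear control usually exclude this loop through resets or stability assumptions (Kakade et al., 2020; Boffi et al., 2021).

Xie and Guo (2000) isolated the difficulty in the model
$$x_{t+1}=f(x_t)+u_t+w_t. \tag{1.1}$$
The learner knows only that $f$ is $L$-Lipschitz, and it selects $u_t$ before seeing $f(x_t)$. This is online nonparametric regression in which **each prediction error becomes the next covariate**. For $L<1$, no learning is needed. For scalar states, learning raises the tolerable constant to $3/2+\sqrt2$, and no deterministic learner does better.

That argument depends on the ordering of the line. For vector states, Liu (2026) recently characterized the critical constant through an infinite game, but its value has remained unknown. Xie and Guo also asked how much prior knowledge of structure can add. A natural structure to consider is that $f$ is the gradient of a potential. This is automatic on the line, and it describes both conservative forces and gradient-based training. We therefore ask:

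> *How much instability can learning overcome in high dimension, and how much do gradient structure and randomization add?*

### 1.1 Contributions

**Contribution 1.** We find the limiting threshold, and the limiting growth rate above it.

**Informal Version of Theorem 1.** *As $d\to\infty$, the critical Lipschitz constant tends to $3/2$ for gradient fields and to $1$ for general maps. Beyond these values, the optimal growth rates tend to $L-1/2$ and $L$, respectively.*

**Contribution 2.** We construct one distribution over time-invariant systems that is hard for all learners at all horizons. An adversary who reacts to the inputs, as in the scalar theory, gives no such bound against randomized learners.

**Informal Version of Theorem 2.** *Above the threshold, every learner suffers exponential growth for $T$ steps with probability at least $(1-e^{-\Omega(d)})^T$.*

**Contribution 3.** We match this bound with a linear controller that never estimates $f$ (Theorem 3). The two bounds together identify an edge of stability shared by all first-order methods.

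**Informal Version of Theorem 4.** *If a method always multiplies its newest gradient by at least $\eta>3/\beta$, its iterates blow up on some $\beta$-smooth convex function, however it uses its history. For every $\eta<3/\beta$, a momentum method with that step size drives the gradient to zero.*

### 1.2 Proof Intuition

The hard system responds to a large coordinate along one hidden direction with a larger coordinate along the next. The learner cannot cancel a direction it has not seen. A general Lipschitz map passes the signal forward with gain $L$. A gradient field has a symmetric Jacobian, so each forward coupling comes with a backward one, which the learner can exploit. We limit the benefit by making each coupling saturate, leaving a gain of $L-1/2$. Since $\mathbb R^d$ has only $d$ orthogonal directions, the construction must also renew its randomness as the state grows.

### 1.3 Related Work

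The limits of feedback under nonparametric uncertainty are surveyed by Guo (2002). Zhang and Guo (2002) give an impossibility bound for scalar autoregressions, and Yao (2026) attains the scalar threshold while storing six observations. The closest work is Liu (2026), which treats general vector-valued maps under bounded disturbances. For linear dynamics, Chen and Hazan (2021) prove that learning can cost $2^{\Omega(d)}$. That cost is a transient, because a linear system is eventually identified.

Our lower bound uses chains of hidden directions, a standard device in oracle complexity (Nemirovski and Yudin, 1983; Carmon et al., 2020). It also uses a technique of Simchowitz et al. (2025, Theorem 4): bump functions place independent randomness in different regions of a time-invariant system, and concentration on the sphere prevents any input from cancelling it. Their bound concerns imitation learning at horizons up to $e^{O(d)}$, with the Lipschitz constant controlled up to a constant factor. Here the horizon is unlimited and the constant must be sharp.

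Our upper bound uses the Zames–Falb inequality in the "off-by-one" form of Lessard et al. (2016). The controller is a relative of the optimized gradient method (Kim and Fessler, 2016) and the triple momentum method (Van Scoy et al., 2018). Kharitenko and Scherer (2024) show that the Zames–Falb test is exact for a given linear loop once the dimension is lifted. Lessard et al. (2016) and Goujaud et al. (2023) exhibit failures of the heavy-ball method. Our lower bound covers nonlinear, adaptive and randomized methods as well.

### 1.4 Organization

Section 2 gives definitions and Section 3 states the results. Section 4 explains the construction in an idealized setting, and Section 5 lists what remains open. The appendices contain the full proofs.

## 2 Preliminaries

Norms are Euclidean. Let $\mathrm{Lip}_d(L)$ be the set of $L$-Lipschitz maps $f:\mathbb R^d\to\mathbb R^d$ with $f(0)=0$. Let $\mathrm{Grad}_d(L)$ be the subset of maps $f=\nabla\varphi$. The potential $\varphi$ need not be convex.

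A **learner** selects $u_t$ in (1.1) as a measurable function of $x_{0:t}$ and a random seed. It knows the class containing $f$. The joint law of the seed and the disturbances $(w_t)$ does not depend on $f$. Unless stated otherwise, $x_0$ is a fixed unit vector. We write $M_t:=\max_{s\le t}\|x_s\|$.

**Definition 2.1 (Minimax Cost and Critical Constants).** For i.i.d. standard Gaussian disturbances and a class $\mathcal F$, set
$$\mathsf C_T(\mathcal F):=\inf_{\text{learner}}\ \sup_{f\in\mathcal F}\ \mathbb E\sum_{t=0}^T\|x_t\|^2,\qquad \Gamma(\mathcal F):=\limsup_{T\to\infty}\mathsf C_T(\mathcal F)^{1/(2T)}.$$
Let $L_d^{\mathrm{grad}}$ be the supremum of those $L$ for which $\mathsf C_T(\mathrm{Grad}_d(L))=O(T)$, with $d$ and $L$ fixed. Define $L_d^{\mathrm{lip}}$ likewise.

**Remark 2.1 (The classical criterion).** Xie and Guo ask for a deterministic learner that keeps the state bounded for every $f$ in the class, every initial state and every bounded disturbance sequence. We prove the same bounds for the critical constants defined this way. The normalization $f(0)=0$ strengthens our lower bounds. In our upper bounds, $f(0)$ can be absorbed into $w_t$.

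## 3 Main Results

**Theorem 1 (Critical Constants and Growth Rates).** *For every $L>0$,*
$$\lim_{d\to\infty}\Gamma(\mathrm{Grad}_d(L))=\max\{1,L-\tfrac12\},\qquad \lim_{d\to\infty}\Gamma(\mathrm{Lip}_d(L))=\max\{1,L\}.$$
*There is a universal constant $c_0>0$ such that, for all sufficiently large $d$,*
$$\tfrac32\le L_d^{\mathrm{grad}}\le\tfrac32+d^{-c_0},\qquad 1\le L_d^{\mathrm{lip}}\le1+d^{-c_0}.$$
*These bounds also hold under the criterion of Remark 2.1.*

### 3.1 No Learner Can Avoid Exponential Growth

We treat both classes at once. Let $\sigma=0$ when $\mathcal F=\mathrm{Grad}_d(L)$ and $\sigma=1$ when $\mathcal F=\mathrm{Lip}_d(L)$. Set $\rho_\star:=L-(1-\sigma)/2$.

**Theorem 2 (Lower Bound).** *Let $1<\rho<\rho_\star$. There are $c,d_0>0$, depending only on $(L,\rho,\sigma)$, such that the following hold for $d\ge d_0$.*

*(a) There is a distribution over $f\in\mathcal F$ under which, for every learner, every disturbance law and every $T\ge0$,*
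$$\mathbb P[M_T\ge c\rho^T]\ge(1-e^{-cd})^T.$$

*(b) For every deterministic learner and every fixed disturbance sequence, some $f\in\mathcal F$ gives $M_T\ge c\rho^T$ for all $T$.*

*Both statements remain true if the learner also selects a gain $b_t\ge1$ together with $u_t$, and $x_{t+1}=b_tf(x_t)+u_t+w_t$. If $\rho_\star=1+\gamma$ with $\gamma\in(0,1]$ and $\rho=e^{\gamma/8}$, then $d_0$ and $1/c$ can be taken polynomial in $1/\gamma$.*

Part (a) gives divergence with high probability over horizons exponential in $d$. At longer horizons the probability may decay, but for large $d$ it decays too slowly to offset the growth of the cost. The disturbances may be identically zero.

### 3.2 Momentum Attains the Limit

Define
$$a:=\begin{cases}\sqrt{1+2L}-1,&L\le3/2,\\ L-1/2,&L>3/2,\end{cases}\qquad m:=\min\{1,a^2\}.$$
Then $m+2a=2L$, and $a<1$ exactly when $L<3/2$. Starting from $s_{-1}=0$, consider the controller
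$$u_t=(m-L)x_t-2a^2s_{t-1},\qquad s_t=as_{t-1}+\frac{x_t}{2}-\frac{x_{t+1}-u_t}{2L}. \tag{3.1}$$

**Theorem 3 (Upper Bound).** *For every $d$, every $f\in\mathrm{Grad}_d(L)$, every $x_0$ and every disturbance sequence, the controller (3.1) satisfies*
$$\|x_t\|\le C_L\Big((t+1)a^t\|x_0\|+\sum_{k<t}(t-k)a^{t-k}\|w_k\|\Big),$$
*where $C_L$ depends only on $L$.*

*Deriving Theorem 1.* By Theorem 3 and Minkowski's inequality, $\mathsf C_T(\mathrm{Grad}_d(L))$ is $O(T)$ for $L<3/2$, and is at most $\mathrm{poly}(T)(L-1/2)^{2T}$ otherwise. For $L<3/2$, bounded disturbances also give bounded states. For general maps, $u_t=0$ gives $\|x_{t+1}\|\le L\|x_t\|+\|w_t\|$, and hence the corresponding bounds.

Conversely, $\Gamma\ge1$ always, and Theorem 2(a) gives $\Gamma(\mathcal F)\ge\rho(1-e^{-cd})^{1/2}$. Letting $d\to\infty$ and then $\rho\uparrow\rho_\star$ proves the limits. When $\rho_\star=1+\gamma$ and $\rho=e^{\gamma/8}$, this lower bound exceeds $1$ once $d$ exceeds a fixed polynomial in $1/\gamma$. The classes increase with $L$, so this bounds the critical constants. Theorem 2(b) does the same for the classical criterion. ∎

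### 3.3 The Edge of Stability of First-Order Methods

On quadratics of curvature at most $\beta$, gradient descent is stable for step sizes below $2/\beta$, and heavy-ball momentum moves this limit toward $4/\beta$. Such limits describe the curvature observed in neural network training (Cohen et al., 2021). We ask how far any use of history can move the limit on convex functions.

A **first-order method with step sizes $\eta_t$** has query points
$$x_{t+1}=v_t-\eta_t\nabla F(x_t),$$
where $v_t$ and $\eta_t$ are measurable functions of $x_{0:t}$, the earlier gradients $\nabla F(x_0),\dots,\nabla F(x_{t-1})$, and a random seed.

**Theorem 4 (The Largest Stable Step Size).**

*(a) Let $0\le\alpha<\beta$, $\eta>3/(\beta-\alpha)$ and $1<\rho<(\eta(\beta-\alpha)-1)/2$. There are $c,d_0>0$ with the following property. For $d\ge d_0$, there is a distribution over $\alpha$-strongly convex, $\beta$-smooth functions on $\mathbb R^d$, all minimized at $0$, under which every method with step sizes $\eta_t\ge\eta$ satisfies $\mathbb P[M_T\ge c\rho^T]\ge(1-e^{-cd})^T$ for all $T$. Every such deterministic method has unbounded iterates on some function in this class.*

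*(b) Let $0<\eta<3/\beta$ and $a=(\eta\beta-1)/2$. The method*
$$s_t=as_{t-1}+\nabla F(x_t)/\beta,\qquad x_{t+1}=x_t-\nabla F(x_t)/\beta-2as_t,\qquad s_{-1}=0,$$
*has step size $\eta$. For every $\beta$-smooth convex $F$ with a minimizer, in any dimension and from any $x_0$,*
$$\sum_{t\ge0}\|\nabla F(x_t)\|^2\le2\beta\,\frac{1+|a|}{1-|a|}\,\big(F(x_0)-\min F\big).$$

For example, Polyak's step size $4/(\sqrt\beta+\sqrt\alpha)^2$ falls under part (a) whenever $\beta/\alpha>49$. No redesign of the momentum term can then make it stable. The step sizes of the optimized gradient method tend to $3/\beta$, as does that of the triple momentum method when $\beta/\alpha\to\infty$. Both methods therefore approach the largest possible value.

## 4 Proof Overview

Suppose first that there is an unlimited supply of hidden orthonormal directions $e_0,e_1,\dots$. Let $\lambda=L-1/2$, and let $z(x)$ be the projection of $x$ onto the convex set
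$$\Big\{\sum_{k\ge1}\mu_k(e_{k-1}+e_k):\ 0\le\mu_k\le\lambda^k\Big\}.$$
Then $f(x)=2L(z(x)-x/2)$ is an $L$-Lipschitz gradient field.

Suppose $x\in\mathrm{span}(e_0,\dots,e_{k-1})$ has last coordinate $2L\lambda^{k-1}$. Its projection has $\mu_i=0$ for $i>k$. Whatever the learner has done to the earlier coordinates, $\mu_{k-1}\le\lambda^{k-1}$. Optimizing over $\mu_k$ therefore gives
$$\mu_k=\min\Big\{\lambda^k,\ \frac{2L\lambda^{k-1}-\mu_{k-1}}2\Big\}=\lambda^k.$$
An input orthogonal to $e_k$ leaves the next state with $e_k$-coordinate $2L\lambda^k$, and the pattern repeats. The term $\mu_{k-1}$ accounts for the loss of $1/2$. For general maps, a skew-symmetric coupling removes this term at no cost in the Lipschitz constant.

Three further ingredients make this work in fixed dimension.

**Many finite chains.** We place an independent chain at every scale. A threshold keeps each chain inactive under weak correlations with the state. All chains enter a single variational inequality, so their Lipschitz constants do not add.

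**Ignition.** A very large input can overwhelm the current chain. We therefore add a small potential that starts a fresh chain whenever the running maximum $M_t$ jumps. Each such chain forces a later jump, whether it runs to its end or is overwhelmed.

**Limited exposure.** Growth carries the state past each scale in a bounded number of steps. The learner thus gains little information about any direction before it is used, uniformly in the horizon.

## 5 Discussion

In the high-dimensional limit, gradient structure lowers the optimal growth rate by exactly $1/2$. Neither nonparametric estimation nor randomization improves on a linear controller.

We have not determined the critical constants at any fixed $d\ge2$, and our exponent $c_0$ is small and unoptimized. For randomized learners, our statement is minimax: the worst $f$ may depend on $T$, although the hard distribution does not. Finally, Theorem 4 does not cover schedules that mix steps above and below $3/\beta$.

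## References

- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- N. Boffi, S. Tu, J.-J. Slotine. Regret bounds for adaptive nonlinear control. *L4DC*, 2021.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.
- X. Chen, E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. Preprint, 2023.
- L. Guo. Exploring the capability and limits of the feedback mechanism. *Proc. ICM*, 2002. arXiv:math/0305011.
- P. Hartman, G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Math.*, 1966.
- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
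- A. Kharitenko, C. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. *IEEE Trans. Automatic Control*, 2024.
- D. Kim, J. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Programming*, 2016.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optimization*, 2016.
- Z. Liu. A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems. arXiv:2608.08028, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.
- B. Van Scoy, R. Freeman, K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2018.
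- L.-L. Xie, L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Automatic Control* 45(12), 2000.
- S. Yao. Universal stabilization with six records. arXiv:2611.33762, 2026.
- Y. Zhang, L. Guo. A limit to the capability of feedback. *IEEE Trans. Automatic Control* 47(4), 2002.

# Appendix

## A Technical Tools

**Lemma A.1 (Ball, 1997, Lemma 2.2).** *If $e$ is uniform on the unit sphere of a $d'$-dimensional subspace, then for every fixed $y$ and $\delta\in(0,1)$,*
$$\mathbb P\big[|\langle e,y\rangle|>\delta\|y\|\big]\le2e^{-d'\delta^2/2}.$$

**Lemma A.2 (Hartman and Stampacchia, 1966).** *For every continuous $\Phi:\prod_{i=1}^N[0,A_i]\to\mathbb R^N$, there is a point $\mu$ such that $\Phi_i(\mu)\le0$ whenever $\mu_i>0$, and $\Phi_i(\mu)\ge0$ whenever $\mu_i<A_i$.*

**Lemma A.3 (Nesterov, 2004, Theorem 2.1.5).** *If $F$ is convex and $1$-smooth, then*
$$F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac12\|\nabla F(x')-\nabla F(x)\|^2.$$
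*Equivalently, with $h(x):=F(x)-\frac12\|\nabla F(x)\|^2$ and $y(x):=x-\nabla F(x)$,*
$$h(x')\ge h(x)+\langle\nabla F(x),\,y(x')-y(x)\rangle. \tag{A.1}$$

## B Proof of the Lower Bound, Theorem 2

### B.1 Lower Bound Construction

Note that $L>1$. Choose $\varepsilon\in(0,1/2]$ such that $\lambda:=\rho e^{3\varepsilon}\le\rho_\star-2\varepsilon$. Set
$$\nu:=2\lambda+1-\sigma+2\varepsilon,\qquad\text{so that}\qquad 2\le\nu\le2L-2\varepsilon.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and has compact support in $(-1,2)$. Let $C_\chi:=12(4\|\chi'\|_\infty+\|\chi''\|_\infty)$. Define, in order,
$$\kappa:=\frac{\varepsilon^3}{C_\chi L},\quad n:=3+\Big\lceil\frac{\log(\rho/\kappa)}\varepsilon\Big\rceil,\quad Q:=\frac{2\lambda^n}{\varepsilon\kappa},\quad\delta:=\frac{\varepsilon\kappa}{9LQ},\quad P:=\Big\lceil\frac{\log(4Q^2/\delta)}\varepsilon\Big\rceil.$$
The radii, capacities, thresholds and error tolerances are
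$$R_j:=e^{\varepsilon j},\qquad A_{j,k}:=\kappa\lambda^kR_j,\qquad\theta_j:=\varepsilon A_{j,0},\qquad\omega_j:=\frac{\theta_j}{9L}=\delta QR_j.$$

**Construction B.1.** Let $B:=P(n+1)$. Fix $B$ mutually orthogonal subspaces $E_{r,k}\subset\mathbb R^d$, for $0\le r<P$ and $0\le k\le n$, each of dimension $d':=\lfloor d/B\rfloor$.

For $j\ge0$, **chain** $j$ consists of unit vectors $e_{j,k}\in E_{j\bmod P,\,k}$ for $0\le k\le n$, called its **directions**. Its **links** are $v_{j,k}:=e_{j,k-1}+e_{j,k}$ for $1\le k\le n$.

Consider finitely supported weights $\mu_{j,k}\in[0,A_{j,k}]$ on the links, with the convention $\mu_{j,0}=\mu_{j,n+1}=0$. Given $x$, put
$$z:=\sum_{j,k}\mu_{j,k}v_{j,k},\qquad\Phi_{j,k}:=\theta_j-\langle x-z,v_{j,k}\rangle+\sigma(\mu_{j,k+1}-\mu_{j,k-1}).$$
Call $\mu$ a **solution** at $x$ if, for every link,
$$\mu_{j,k}>0\ \Rightarrow\ \Phi_{j,k}\le0,\qquad\quad\mu_{j,k}<A_{j,k}\ \Rightarrow\ \Phi_{j,k}\ge0. \tag{B.1}$$
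Lemma B.1 shows that this determines a map $z(x)$. Finally, with $p_j(r):=\nu A_{j,0}\,\chi(\varepsilon^{-1}\log r-j)$, define
$$\psi(x):=\sum_{j\ge0}p_j(\|x\|)\langle e_{j,0},x\rangle,\qquad f(x):=\nu\Big(z(x)-\frac x2\Big)+\nabla\psi(x).$$
The hard distribution draws the directions independently and uniformly from their unit spheres.

### B.2 Regularity Conditions

For a set $S$ of links, an **$S$-solution** is a choice of weights supported on $S$ that satisfies (B.1) on $S$.

**Lemma B.1.** *For every choice of directions:*

*(a) All $S$-solutions at $x$ give the same $z$.*

*(b) A solution exists at every $x$, and every solution vanishes on each chain with $\theta_j>2\|x\|$.*

*(c) $f\in\mathcal F$.*

*(d) $\nabla\psi(x)=\sum_jp_j(\|x\|)e_{j,0}+\zeta(x)x$ for a scalar with $|\zeta(x)|\le1$.*

*Proof.* Let $\mu,\mu'$ be $S$-solutions at $x,x'$. By (B.1), $(\mu_{j,k}-\mu'_{j,k})(\Phi_{j,k}-\Phi'_{j,k})\le0$ for every link. When we sum over links, the terms containing $\sigma$ cancel by skew-symmetry. What remains is
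$$\|z-z'\|^2\le\langle z-z',x-x'\rangle. \tag{B.2}$$
Taking $x=x'$ proves (a). Since $\mu'=0$ is an $S$-solution at $x'=0$, (B.2) also gives $\|x-z\|\le\|x\|$.

For (b), let $S$ contain the links of the finitely many chains with $\theta_j\le2\|x\|$. Lemma A.2 supplies an $S$-solution. On every other chain $\Phi_{j,k}\ge\theta_j-2\|x\|>0$, so this is a solution. Moreover, any solution satisfies
$$0\ge\sum_k\mu_{j,k}\Phi_{j,k}\ge(\theta_j-2\|x\|)\sum_k\mu_{j,k}$$
on each chain, again by skew-symmetry. This proves (b).

Next, write $r=\|x\|$ and $\hat x=x/r$. For a unit vector $e$, the function $p(r)\langle e,x\rangle$ has gradient $p(r)e+p'(r)\langle e,\hat x\rangle x$ and Hessian
$$p'(r)(e\hat x^\top+\hat xe^\top)+\langle e,x\rangle\Big(p''(r)\hat x\hat x^\top+\frac{p'(r)}r(I-\hat x\hat x^\top)\Big).$$
The Hessian has norm at most $3|p'(r)|+r|p''(r)|$. Each $r$ lies in the support of at most three of the $p_j$, and for these $R_j/r\le e^\varepsilon\le2$. Hence
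$$\|\nabla^2\psi(x)\|\le\sum_j\big(3|p_j'(r)|+r|p_j''(r)|\big)\le C_\chi L\kappa/\varepsilon^2=\varepsilon.$$
The same sum bounds $|\zeta(x)|$, proving (d).

By (B.2), $z(x)-x/2$ is $\frac12$-Lipschitz. Thus $f$ has Lipschitz constant at most $\nu/2+\varepsilon\le L$. Also $f(0)=0$, since $\psi$ vanishes near the origin.

When $\sigma=0$, (B.1) is the optimality condition for the concave maximization
$$H(x):=\max_\mu\Big\{\langle x,z\rangle-\tfrac12\|z\|^2-\sum_{j,k}\theta_j\mu_{j,k}\Big\}.$$
The function $H$ is convex, and $z(x)$ is a continuous selection of its subgradients. Therefore $z=\nabla H$, and $f$ is a gradient field. ∎

### B.3 Revealing the Directions

Condition on the seed and the disturbances, so that $b_t$ and $u_t+w_t$ are functions of $x_{0:t}$. At step $t$, call chain $j$

- **dormant** if $M_t<R_j/Q$;
- **watched** if $R_j/Q\le M_t\le QR_j$;
- **retired** if $M_t>QR_j$.

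Separately, call it **triggered** if $M_t>R_{j-1}$. Since $e^{\varepsilon P}>Q^2$, at most $P$ chains are watched at any step. A dormant chain has $\theta_j\ge2R_j/Q>2\|x_t\|$, so its weights vanish at $x_t$.

We track information with an **audit**. All directions begin hidden, and step $t$ has three stages.

1. Reveal all directions of the retired chains.
2. Test each hidden direction $e$ of each watched chain against $y=x_t$ and against $y=u_t+w_t$. A test **passes** if $|\langle e,y\rangle|\le\delta\|y\|$. Stop if any test fails.
3. In each triggered chain, reveal the hidden direction of lowest index, if there is one.

We first show that a watched chain is nearly decoupled from the others.

**Lemma B.2.** *Suppose chain $j$ is watched at step $t$, and let $\mu$ be a solution at $x_t$. Drop the index $j$. For $0\le k\le n$,*
$$|\langle z(x_t),e_k\rangle-\mu_k-\mu_{k+1}|\le\omega. \tag{B.3}$$
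*Consequently, for $1\le k\le n$ and some $|\Delta_k|\le2\omega$,*
$$\Phi_k=\theta-\langle x_t,e_{k-1}+e_k\rangle+(1-\sigma)\mu_{k-1}+2\mu_k+(1+\sigma)\mu_{k+1}+\Delta_k. \tag{B.4}$$
*If $e_{k-1}$ and $e_k$ both pass their tests against $x_t$, then $\mu_k=0$.*

*Proof.* Chain $j$ contributes exactly $\mu_k+\mu_{k+1}$ to $\langle z,e_k\rangle$. Another chain $i$ contributes only if $i\equiv j\pmod P$. Chains with $i\ge j+P$ are dormant. Those with $i\le j-P$ contribute, in absolute value, at most
$$\sum_{l\ge1}2\kappa\lambda^nR_je^{-\varepsilon Pl}\le4QR_je^{-\varepsilon P}\le\omega.$$
This gives (B.3), and (B.4) follows by substitution.

A passed test gives $|\langle x_t,e\rangle|\le\delta QR_j=\omega$. All the coefficients of $\mu$ in (B.4) are nonnegative. So if both tests pass, then $\Phi_k\ge\theta-4\omega>0$, and (B.1) forces $\mu_k=0$. ∎

**Lemma B.3.** *If all tests through step $t$ pass, then $x_{0:t+1}$ is determined by the directions revealed through step $t$.*

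*Proof.* By induction, it suffices to determine $f(x_t)$. Let $S$ be the set of links whose two directions have both been revealed after stage 3. The revealed directions of each chain form an initial segment.

A link outside $S$ belongs to a dormant or a watched chain. In the first case its weight is zero. In the second case, both of its directions were hidden during stage 2. Indeed, an untriggered chain is entirely hidden, and in a triggered chain stage 3 has just revealed the first hidden direction. Its weight is then zero by Lemma B.2.

Every solution at $x_t$ is therefore an $S$-solution. By Lemma B.1(a), $z(x_t)$ is determined by the revealed directions. Only triggered chains contribute to $\nabla\psi(x_t)$, and their directions $e_{j,0}$ have been revealed. ∎

### B.4 The Growth Argument

Call $t$ a **jump** if $M_t\ge e^{2\varepsilon}M_{t-1}$, where $M_{-1}:=0$. In particular, $t=0$ is a jump.

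**Lemma B.4 (Ignition).** *If $t$ is a jump and all tests through step $t+n$ pass, then $M_{t+n+1}\ge\kappa\lambda^ne^{-\varepsilon}M_t$.*

*Proof.* We have $\|x_t\|=M_t\ge1$. Choose $j\ge0$ with $R_j\le M_t<R_{j+1}$. It suffices to show that $M_{t+n+1}\ge A_{j,n}$. Since $QR_j\ge A_{j,n}$, we may assume that $M_{t+n+1}\le QR_j$, so chain $j$ is watched throughout.

Because $M_{t-1}<R_{j-1}$, this chain is first triggered at step $t$. Drop the index $j$. At step $t+k$, the directions $e_k,\dots,e_n$ are hidden during stage 2 and pass their tests. We prove by induction that
$$\langle x_{t+k+1},e_k\rangle\ge\nu A_k-6L\omega,\qquad0\le k\le n. \tag{B.5}$$
At each step we first establish
$$\langle f(x_{t+k}),e_k\rangle\ge\nu A_k-(3L+1)\omega. \tag{B.6}$$

**Case $k=0$.** By Lemma B.2, all weights of the chain vanish and $|\langle z(x_t),e_0\rangle|\le\omega$. We have $p_j(\|x_t\|)=\nu A_0$. The only other nonzero $p_i(\|x_t\|)$ have $i=j\pm1$, and their directions are orthogonal to $e_0$. Lemma B.1(d) and $|\langle x_t,e_0\rangle|\le\omega$ now give
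$$\langle f(x_t),e_0\rangle\ge\nu A_0-(\nu+\nu/2+1)\omega,$$
which implies (B.6).

**Case $k\ge1$.** Take a solution at $x_{t+k}$. We have $\mu_{k+1}=0$, by Lemma B.2 if $k<n$ and by convention if $k=n$. Suppose that $\mu_k<A_k$. Then (B.4), the inductive hypothesis and $\mu_{k-1}\le A_{k-1}$ give
$$\Phi_k<\theta-\nu A_{k-1}+(1-\sigma)A_{k-1}+2\lambda A_{k-1}+(6L+3)\omega\le2\theta-2\varepsilon A_{k-1}\le0.$$
This contradicts (B.1). Hence $\mu_k=A_k$, and (B.3) gives $\langle z(x_{t+k}),e_k\rangle\ge A_k-\omega$. Every $e_{i,0}$ is orthogonal to $e_k$, so Lemma B.1(d) and $|\langle x_{t+k},e_k\rangle|\le\omega$ again give (B.6).

**From (B.6) to (B.5).** Write $b=b_{t+k}$ and $y=u_{t+k}+w_{t+k}$. Since $y=x_{t+k+1}-bf(x_{t+k})$, we have $\|y\|\le(1+bL)QR_j$. The test against $y$ therefore gives $|\langle y,e_k\rangle|\le(1+bL)\omega$. Thus
$$\langle x_{t+k+1},e_k\rangle\ge b\big(\nu A_k-(4L+2)\omega\big)\ge\nu A_k-6L\omega,$$
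where we used $b\ge1$ and $6L\omega\le\theta\le A_k$.

This completes the induction. Since $\nu\ge2$, (B.5) at $k=n$ gives $\|x_{t+n+1}\|\ge A_n$. ∎

**Lemma B.5 (Sustained Growth).** *If all tests before step $t$ pass, then $M_t\ge\rho^{t-s-2n}M_s$ for every $s\le t$.*

*Proof.* Set $\tau_0=0$. As long as $\tau_i+n+1\le t$, let $\tau_{i+1}$ be the last jump in $[\tau_i,\tau_i+n+1]$. A step that is not a jump multiplies $M$ by less than $e^{2\varepsilon}$. By Lemma B.4 and the choice of $n$,
$$\frac{M_{\tau_{i+1}}}{M_{\tau_i}}\ge e^{-2\varepsilon(n+1)}\kappa\lambda^ne^{-\varepsilon}=\kappa\rho^ne^{\varepsilon(n-3)}\ge\rho^{n+1}.$$
In particular, $\tau_{i+1}>\tau_i$ and $M_{\tau_{i+1}}\ge\rho^{\tau_{i+1}-\tau_i}M_{\tau_i}$.

The claim is trivial if $t-s\le2n$. Otherwise, the sequence has a term in $[s,s+n]$, and its last term lies in $[t-n,t]$. Multiplying the inequalities between these two terms proves the claim. ∎

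### B.5 Concluding the Proof

Let $D:=2n+1+\lceil2\log Q/\log\rho\rceil$. Suppose the audit reaches step $t$, and a chain is watched at steps $s$ and $t$. Lemma B.5 gives $\rho^{t-s-2n}\le Q^2$. Each chain is therefore watched for at most $D$ steps, and **each direction is tested at most $2D$ times**. Set
$$d_0:=8B\delta^{-2}\log(8BD)+B(2D+2),\qquad c:=\min\{\rho^{-2n},\ \delta^2/(8B)\}.$$

**Part (a).** Let $q:=2e^{-d'\delta^2/2}$. For $d\ge d_0$ we have $d'\ge d/(2B)$, and hence $2Dq\le1/2$ and $4Bq\le e^{-cd}$.

By Lemma B.3, each query of the audit is determined by the previous answers. Each answer concerns a single direction. Conditional on the answers so far, the hidden directions are therefore independent, and each is uniform on the part of its sphere that passes its earlier tests.

By Lemma A.1, that part has measure at least $1-2Dq\ge1/2$. The next test thus fails with conditional probability at most $2q$. A step contains at most $2B$ tests, so it is completed with conditional probability at least $1-e^{-cd}$.

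All tests before step $T$ consequently pass with probability at least $(1-e^{-cd})^T$. On this event, Lemma B.5 with $s=0$ gives $M_T\ge c\rho^T$. Averaging over the seed and the disturbances proves (a).

**Part (b).** Run the audit while choosing its answers. Declare every test passed. When a direction is revealed, choose it in its subspace orthogonal to every vector it has been tested against.

We check inductively that this is possible. Suppose each direction has undergone at most $2D$ tests before step $t$. Since $d'>2D$, the hidden directions can be completed so that all these tests pass. Lemmas B.3 and B.5 apply to this completion. They determine $x_{0:t}$ and show that each direction has still undergone at most $2D$ tests after step $t$.

The process therefore continues forever, with $M_T\ge c\rho^T$ for all $T$. Every chain is eventually retired, so the revealed directions define a single $f\in\mathcal F$ that generates this trajectory.

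**Dependence on $\gamma$.** Suppose $\rho_\star=1+\gamma$ with $\gamma\le1$, and $\rho=e^{\gamma/8}$. We may take $\varepsilon=\gamma/8$, because $e^{\gamma/2}\le1+3\gamma/4$. Then $\kappa=\Theta(\gamma^3)$, $\rho^n=O(1/\kappa)$ and $\lambda^n=\rho^{4n}$. Hence $n$, $Q$, $1/\delta$, $P$ and $D$ are polynomial in $1/\gamma$, and so are $d_0$ and $1/c$. ∎

## C Proof of the Upper Bound, Theorem 3

Write $f=\nabla\varphi$ with $\varphi(0)=0$. The function $F(x):=\|x\|^2/4-\varphi(x)/(2L)$ is convex and $1$-smooth, with $F(0)=0$ and $\nabla F(0)=0$. In the notation of Lemma A.3, set
$$g_t:=\nabla F(x_t),\qquad h_t:=h(x_t),\qquad y_t:=y(x_t),\qquad\xi_t:=w_t/(2L).$$
Since $m+2a=2L$, the controller (3.1) gives
$$s_t=as_{t-1}+g_t-\xi_t,\qquad x_{t+1}=m(y_t+\xi_t)-2as_t. \tag{C.1}$$

Applying (A.1) to the pairs $(x,x')=(0,x_t)$, $(x_t,0)$ and $(x_t,x_{t-1})$ yields
$$h_t\ge0,\qquad h_t\le\langle g_t,y_t\rangle,\qquad h_t-h_{t-1}\le\langle g_t,y_t-y_{t-1}\rangle.$$
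Combining the last two with weights $1-m$ and $m$ gives
$$h_t-mh_{t-1}\le\langle g_t,y_t-my_{t-1}\rangle.$$
For $t\ge1$, put $r_t:=as_{t-1}-m\xi_{t-1}/2$. By (C.1), $y_t-my_{t-1}=-g_t-2r_t$. Completing the square, we obtain
$$h_t+\|g_t+r_t\|^2\le mh_{t-1}+\|r_t\|^2. \tag{C.2}$$

Let $V_t:=(h_t+\|s_t\|^2)^{1/2}$. We have $s_t=g_t+r_t+m\xi_{t-1}/2-\xi_t$ and $m=\min\{1,a^2\}$. The triangle inequality on each side of (C.2) then gives
$$V_t\le aV_{t-1}+\|\xi_{t-1}\|+\|\xi_t\|.$$
Also $h_0+\|g_0\|^2=F(x_0)+\frac12\|g_0\|^2\le\|x_0\|^2$, so $V_0\le\|x_0\|+\|\xi_0\|$. Therefore
$$\|s_t\|\le V_t\le W_t:=a^t\|x_0\|+(1+a^{-1})\sum_{k\le t}a^{t-k}\|\xi_k\|.$$

Finally, (C.1) can be rewritten as $x_{t+1}=mx_t-2Ls_t+mas_{t-1}$. Since $m\le\min\{1,a\}$ and $a\|s_{t-1}\|\le W_t$,
$$\|x_{t+1}\|\le a\|x_t\|+(2L+1)W_t.$$
Unrolling this recursion proves the theorem. ∎

## D Proof for First-Order Methods, Theorem 4

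**Part (a).** Let $L:=\eta(\beta-\alpha)/2>3/2$. Given $f=\nabla\varphi\in\mathrm{Grad}_d(L)$, define
$$F(x):=\frac{\beta+\alpha}4\|x\|^2-\frac{\varphi(x)}\eta.$$
The gradient of $\varphi/\eta$ is $(\beta-\alpha)/2$-Lipschitz and vanishes at $0$. Thus $F$ is $\alpha$-strongly convex, $\beta$-smooth and minimized at $0$.

The method's update is $x_{t+1}=b_tf(x_t)+u_t$, with $b_t=\eta_t/\eta\ge1$ and $u_t=v_t-\eta_t(\beta+\alpha)x_t/2$. The earlier gradients can be recovered from $x_{0:t}$ and the seed. The method is therefore a learner with gains, and Theorem 2 applies with $w_t=0$.

**Part (b).** The coefficient of the newest gradient is $(1+2a)/\beta=\eta$, and $|a|<1$. Rescale and shift $F$ so that $\beta=1$ and $\min F=0$. Use the notation $g_t,h_t,y_t$ of Appendix C.

Applying (A.1) with $x$ a minimizer gives $h_t\ge0$. The update gives $y_t-y_{t-1}=-g_t-2as_{t-1}$, so (A.1) at $(x_t,x_{t-1})$ yields
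$$h_t+\|s_t\|^2\le h_{t-1}+a^2\|s_{t-1}\|^2.$$
Summing over $t\ge1$, we find
$$(1-a^2)\sum_{t\ge0}\|s_t\|^2\le h_0+\|g_0\|^2\le2F(x_0).$$
Since $g_t=s_t-as_{t-1}$, we also have $\sum_t\|g_t\|^2\le(1+|a|)^2\sum_t\|s_t\|^2$. Combining these bounds and undoing the scaling completes the proof. ∎
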